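\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[sort]{natbib}

\newcommand{\Tr}{\mathrm{tr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\artanh}{\mathrm{artanh}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corol}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Bahadur Deficiency for Large Scale Covariance Matrices:\\ Close and Distant Spikes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We ask how much a test of $\Sigma=\Id_p$ must lose because it cannot be tuned to the true alternative. The data are Gaussian, $p/n\to\gamma\in(0,\infty)$, and the eigenvalues of $\Sigma$ lie in a fixed interval $[\alpha,\beta]\subset(0,\infty)$. A test is scored by the expectation of minus the logarithm of its $p$-value. Its deficiency is its largest shortfall from the best test that knows the eigenvalues of $\Sigma$ but not the eigenvectors. The likelihood ratio test (for $\gamma<1$) and its linear shrinkage version with any fixed intensity have deficiency of order at least $n^2$. We find the least possible deficiency in terms of $r=(\beta-\alpha)/(\alpha\sqrt\gamma)$. If $r<1$, so that only close spikes can occur, it is $(1+o(1))(\log p)^2/\{2\mu(r)\}$, where $\mu$ is the modulus of the Gr\"otzsch ring. If $r>1$, so that distant spikes can occur, it is of exact order $\sqrt n$. One test, which does not depend on the interval, attains both results. The same formulas give the largest amount of information that the sample eigenvalues can carry about the population spectrum. The case $r=1$ and the efficient computation of the optimal test are left open.
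\end{abstract}

\section{Introduction}\label{Intro}

Tests of $\mathcal H_0:\Sigma=\Id_p$ are routinely applied to data whose dimension $p$ is comparable to the sample size $n$. \citet{Bai2009} found the null distribution of the likelihood ratio test (LRT) in this regime. \citet{Choi2015} replaced the sample covariance matrix ${\bf S}_n$ by a linear shrinkage estimator and obtained the regularized statistic
\begin{equation}\label{rlrt}
{\rm rLRT}(\lambda)=\Tr(\widehat\Sigma)-\log|\widehat\Sigma|-p,\qquad \widehat\Sigma=\lambda{\bf S}_n+(1-\lambda)\Id_p ,
\end{equation}
which is the LRT when $\lambda=1$. They raised two questions: whether the LRT is still optimal when $p$ is large, and how the shrinkage should be tuned for testing. Since the best tuning depends on the alternative, a more basic question lies behind both. How close can a single test come to all the perfectly tuned tests at once?

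In fixed dimension the answer is classical. \citet{Bahadur1967} showed that the logarithm of the $p$-value of the LRT has the optimal leading term at every alternative. \citet{Kallenberg1981} showed that in exponential families the loss in the next term, the Bahadur deficiency, is logarithmic. The corresponding loss for likelihood ratios is $(d/2)\log n$ with $d$ parameters \citep{Clarke1994,Grunwald2024}.

In high dimension, most optimality results concern alternatives near the null. \citet{Onatski2013,Onatski2014} obtained the power envelope for finitely many spikes, and \citet{Dobriban2017} optimized linear spectral statistics against spikes in a general bulk. \citet{Cai2013} found the minimax separation rate in Frobenius norm, and \citet{Hansen2026} studied local optimality against dense alternatives. Away from the null, \citet{Bianchi2011} computed error exponents for one spike, and \citet{Guionnet2002} found the leading term, of order $n^2$, of the logarithm of the spherical integral in the eigenvalue likelihood. To our knowledge, the deficiency of the best test over all spectra has not been determined.

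We determine it for Gaussian data, when $p/n\to\gamma\in(0,\infty)$ and the eigenvalues of $\Sigma$ lie in a fixed interval $[\alpha,\beta]$, $0<\alpha<\beta$. The score of a test is the expectation of $-\log(p\text{-value})$, and the benchmark is the best test that is told the eigenvalues of $\Sigma$. Put
\begin{equation}\label{rmu}
r=\frac{\beta-\alpha}{\alpha\sqrt\gamma},\qquad
\mu(x)=\frac\pi2\,\frac{\mathcal K(\sqrt{1-x^2})}{\mathcal K(x)},\qquad
\mathcal K(x)=\int_0^{\pi/2}\frac{d\vartheta}{\sqrt{1-x^2\sin^2\vartheta}} .
\end{equation}
We prove that the least possible worst-case deficiency is
\[
(1+o(1))\,\frac{(\log p)^2}{2\mu(r)}\quad\text{if } r<1,
\qquad\qquad\text{and of order }\ \sqrt n\quad\text{if } r>1 .
\]
The scores themselves can be of order $n^2$. The rLRT with any fixed $\lambda$ loses an amount of that order, so the $p$ unknown eigenvalues cost far less than a fixed choice of linear shrinkage does.

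The boundary $r=1$ is the spike threshold of \citet{Baik2005} and \citet{Baik2006}. An eigenvalue $x$ in a background $s\Id_p$ is called a close spike if $|x/s-1|<\sqrt\gamma$ and a distant spike if $|x/s-1|>\sqrt\gamma$. We have $r<1$ exactly when every $x\in[\alpha,\beta]$ is close for every $s\in[\alpha,\beta]$.

The proof computes how much information the sample carries about the population spectrum. Its main step compares two spectra that may differ in all $p$ eigenvalues and may both be far from the null. If their regularized log-determinants $\log|\lambda\Sigma+(1-\lambda)\Id_p|$ agree within a constant on a suitable circle, with $\lambda$ complex, then the laws of the sample eigenvalues are within a constant in Kullback--Leibler divergence.

Several ingredients are borrowed. The passage from covering numbers to information is due to \citet{Haussler1997} and \citet{Yang1999}, and the conversion of $p$-values into likelihood ratios is standard \citep{Vovk2021}. The cycle estimators of spectral moments are a symmetrized form of those of \citet{Kong2017}. Cycle expansions of likelihood ratios at a white null appear in \citet{Banerjee2018}. The squared logarithm has the same origin as in the entropy of classes of analytic functions \citep{Widom1972}.

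Section \ref{RMT} collects the background. Section \ref{MainRes} states the comparison theorem and the information bounds, and Section \ref{Test} applies them to testing. Section \ref{Disc} lists what remains open. All proofs are in Appendix \ref{Pf}.

\section{Random matrix theory}\label{RMT}

Throughout, the rows $X_1,\dots,X_n$ of the $n\times p$ matrix ${\bf X}$ are independent $N(0,\Sigma)$ vectors, and ${\bf S}_n={\bf X}^\top{\bf X}/n$. If the mean is unknown, the centered data have this form with $n-1$ rows. Logarithms are natural, and $(N)_d=N(N-1)\cdots(N-d+1)$. Positive constants $c$ and $C$ may change from line to line.

\subsection{The Gram matrix}

Let $z_1,z_2,\ldots$ be independent $N(0,\Id_n)$ vectors. For $t\in(0,\infty)^N$, let $P_t$ be the law of
\[
W_t=\sum_{j=1}^N t_jz_jz_j^\top .
\]
If $\Sigma$ has eigenvalues $t=(t_1,\dots,t_p)$, the Gram matrix $W={\bf X}{\bf X}^\top$ has law $P_t$. The null law is $P_{\bf 1}$. Every $P_t$ is rotation invariant, so likelihood ratios between these laws are functions of the sample eigenvalues. Joining two vectors $t$ corresponds to convolving their laws.

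Put $A_j=z_jz_j^\top-\Id_n$ and $\varphi_j(w)=t_j/(w-t_j)$. For $\Theta\succ0$, put $\bw=-(2\Theta)^{-1}$. We say that an integrable function $F$ of the $z_j$ has \emph{symbol} $\sigma(\bw)$ if
\[
\E\{Fe^{-\Tr\Theta W_t}\}=\sigma(\bw)\,\E e^{-\Tr\Theta W_t}\qquad\text{for all }\Theta\succ0 .
\]
By uniqueness of Laplace transforms, the symbol determines the signed measure $B\mapsto\E\{F\,1(W_t\in B)\}$. After tilting by $e^{-\Tr\Theta W_t}$, the $z_j$ are independent $N(0,(\Id_n+2t_j\Theta)^{-1})$ vectors, and $A_j$ has mean $\varphi_j(\bw)$. Hence, for distinct indices,
\begin{equation}\label{symbol}
\Tr(A_{l_1}\cdots A_{l_k})\quad\text{has symbol}\quad\Tr\{\varphi_{l_1}(\bw)\cdots\varphi_{l_k}(\bw)\}.
\end{equation}
Symbols multiply over disjoint sets of indices.

We use the Mar\v cenko--Pastur law in the following form.

\begin{proposition}[see \citealp{Bai2010}]\label{MP}
Let $N/n\to\gamma$ and $W_0=n^{-1}\sum_{j\le N}z_jz_j^\top$. The spectral distribution of $W_0$ converges to a nonrandom law. Its largest eigenvalue converges to $b=(1+\sqrt\gamma)^2$, and its smallest nonzero eigenvalue to $(1-\sqrt\gamma)^2$, in probability. For $x>b$, $n^{-1}\Tr(x-W_0)^{-1}$ converges in probability to $g(x)$, where $g$ is continuous and strictly decreasing, $g(b+)=1/(1+\sqrt\gamma)$ and $g(\infty)=0$.
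\end{proposition}

\subsection{Hyperbolic capacity of an interval}

For $x,y\in(-1,1)$ let $\delta(x,y)=|x-y|/(1-xy)$ be the pseudo-hyperbolic distance. We use the same notion in any disc with real center, after an affine change of variable. The unit disc minus $[0,x]$ is the Gr\"otzsch ring. Its modulus is the function $\mu(x)$ in (\ref{rmu}), which decreases continuously from $\infty$ to $0$ on $(0,1)$ \citep{Lehto1973}. The hyperbolic transfinite diameter and Chebyshev constant of $[0,x]$ both equal $e^{-\mu(x)}$. We need this in the following form.

\begin{proposition}[\citealp{Tsuji1959}, Chapter III]\label{Cap}
Let $0<x<1$.
\begin{itemize}
\item[(a)] For every $K\ge2$ there are $y_1<\dots<y_K$ in $[0,x]$ with $\prod_{i<j}\delta(y_i,y_j)^2\ge e^{-K(K-1)\mu(x)}$.
\item[(b)] For every $\mu_0<\mu(x)$ there are $k_0$ and $a_1,\dots,a_{k_0}\in[0,x]$ such that $\prod_i\delta(y,a_i)\le e^{-k_0\mu_0}$ for all $y\in[0,x]$.
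\end{itemize}
\end{proposition}

\section{Main results}\label{MainRes}

The first result compares two spectra. It is not asymptotic, because we shall apply it to small clusters of eigenvalues as well as to whole spectra. Fix $\theta,r_0\in(0,1)$ and $C_0\ge1$.

\medskip\noindent{\bf Condition A.} $N\le C_0n$. The compact interval $J\subset(0,\infty)$ satisfies $\max J\le C_0\min J$. The closed disc $D$ has real center $c_D$ and radius $R$, and $|x-c_D|\le r_0R$ for $x\in J$.

\medskip\noindent We call $t\in J^N$ \emph{$\theta$-regular} if
\begin{equation}\label{regular}
\frac{n}{N^2}\sum_{j=1}^N\Big|\frac{\zeta}{t_j}-1\Big|^2\le\theta^2\qquad\text{for all }\zeta\in D .
\end{equation}
For $t={\bf 1}$ and $N=p$, this says that $D$ lies in the disc $|\zeta-1|\le\theta\sqrt{p/n}$, whose real points are close spikes. Define
\[
\nu_t(x)=\#\{j:t_j\le x\},\qquad \Lambda_t(w)=\int_J\frac{\nu_t(x)}{w-x}\,dx .
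\]
For two vectors of the same length,
\[
\Lambda_t(w)-\Lambda_{t'}(w)=\sum_j\log\frac{w-t_j}{w-t_j'} .
\]
At $w=1-1/\lambda$ this is the difference of the two values of $\log|\lambda\Sigma+(1-\lambda)\Id|$. Let $\|\cdot\|$ be the $L^2$ norm on $\partial D$ for normalized arc length.

\begin{theorem}\label{Thm1}
Assume Condition A, and let $t,t'\in J^N$ be $\theta$-regular. If $\|\Lambda_t-\Lambda_{t'}\|\le L$, then
\[
\KL(P_t\,\|\,P_{t'})\le C,
\]
where $C$ depends only on $\theta$, $r_0$, $C_0$ and $L$.
\end{theorem}

The distance $\sum_j|t_j-t_j'|$ is not restricted in Theorem \ref{Thm1}. The two Gaussian laws of ${\bf X}$ may therefore be asymptotically singular even when the eigenvectors are the same.

Next define the information radius
\begin{equation}\label{radius}
\mathcal I_n=\inf_Q\ \sup_{t\in[\alpha,\beta]^p}\KL(P_t\,\|\,Q),
\end{equation}
where $Q$ runs over all laws for $W$. It bounds the mutual information between the population spectrum and the sample eigenvalues under every prior on $[\alpha,\beta]^p$. Our lower bounds are proved by exhibiting priors, so the next theorem also describes the largest such mutual information.

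\begin{theorem}\label{Thm2}
Let $p/n\to\gamma\in(0,\infty)$ and $0<\alpha<\beta$, and let $r$ and $\mu$ be as in (\ref{rmu}).
\begin{itemize}
\item[(i)] If $r<1$, then $\mathcal I_n=(1+o(1))\dfrac{(\log p)^2}{2\mu(r)}$.
\item[(ii)] For every $r$, $\mathcal I_n\le C\sqrt n$. If $r>1$, then also $\mathcal I_n\ge c\sqrt n$ for all large $n$.
\end{itemize}
The constants depend only on $\alpha,\beta,\gamma$. The upper bounds are attained by finite mixtures of the laws $P_t$.
\end{theorem}

In case (i) the spectrum acts like a parameter with about $(\log p)/\mu(r)$ coordinates, the $k$th of which carries about $\log p-k\mu(r)$ nats. In case (ii) the information is carried by about $\sqrt n$ distant spikes, each of which supplies one bit.

\begin{corol}\label{Cor1}
In case (i), there is a set of $\exp\{(1-o(1))(\log p)^2/(2\mu(r))\}$ spectra in $[\alpha,\beta]^p$ that can be told apart from $W$ with maximal error probability tending to zero. This fails for any set whose log-cardinality is larger by a fixed factor.
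\end{corol}

The first assertion is proved in Appendix \ref{PfLow1}. The second follows from Theorem \ref{Thm2} and Fano's inequality.

\section{Testing the identity covariance matrix}\label{Test}

A $p$-value is a statistic $\Pi=\Pi({\bf X})\in[0,1]$ with $\Prob_{\Id}(\Pi\le u)\le u$ for all $u$. We assume no invariance. Its score at $\Sigma$, and the benchmark at $\Sigma$, are
\[
e(\Pi,\Sigma)=\E_\Sigma(-\log\Pi),\qquad
e^*(\Sigma)=\sup_\Pi\ \inf_{U\in O(p)}e(\Pi,U\Sigma U^\top).
\]
Thus $e^*(\Sigma)$ is the best score that can be guaranteed by a statistician who knows the eigenvalues of $\Sigma$. For example, $e^*(\sigma\Id_p)=\tfrac12np(\sigma-1-\log\sigma)+O(\log n)$, by (\ref{estar}) below. The deficiency of $\Pi$ and the least deficiency are
\[
\mathcal D(\Pi)=\sup_{\alpha\Id_p\preceq\Sigma\preceq\beta\Id_p}\{e^*(\Sigma)-e(\Pi,\Sigma)\},\qquad
\mathcal D_n=\inf_\Pi\mathcal D(\Pi).
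\]

\subsection{The least deficiency}

\begin{theorem}\label{Thm3}
Let the data be Gaussian, $p/n\to\gamma\in(0,\infty)$ and $0<\alpha<\beta$. Then $\mathcal D_n=\mathcal I_n+O(\log n)$. Consequently,
\[
\mathcal D_n=(1+o(1))\frac{(\log p)^2}{2\mu(r)}\quad\text{if }r<1,
\qquad\qquad c\sqrt n\le\mathcal D_n\le C\sqrt n\quad\text{if }r>1,
\]
for all large $n$. There is one sequence of $p$-values, depending only on the sample eigenvalues and not on $(\alpha,\beta)$, which attains this constant for every interval with $r<1$ and this order for every interval with $r>1$.
\end{theorem}

The optimal $p$-value is the reciprocal of a Bayes factor, truncated at one. Its prior is uniform on the eigenvectors and discrete on the spectrum, and it is valid for every $n$ and $p$.

As an example, take $\gamma=1/2$ and the alternatives $\Id_p\preceq\Sigma\preceq\beta\Id_p$. For $\beta=3/2$ we have $r=1/\sqrt2$ and $\mu(r)=\pi/2$, so $\mathcal D_n\sim(\log p)^2/\pi$. For $\beta=2$ the least deficiency is of order $\sqrt n$.

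\subsection{Comparison with the LRT and the rLRT}

Let $\Pi_\lambda$ be the exact $p$-value of the test that rejects for large ${\rm rLRT}(\lambda)$.

\begin{theorem}\label{Thm4}
Let the data be Gaussian and $p/n\to\gamma\in(0,\infty)$. Fix $\lambda\in(0,1)$, or $\lambda=1$ if $\gamma<1$. For every fixed $\sigma>0$ with $\sigma\ne1$ there is $c>0$ such that
\[
e^*(\sigma\Id_p)-e(\Pi_\lambda,\sigma\Id_p)\ge cn^2
\]
for all large $n$. In particular, $\mathcal D(\Pi_\lambda)$ is of order at least $n^2$ for every interval $[\alpha,\beta]$.
\end{theorem}

So the Bahadur optimality of the LRT does not survive in high dimension, and no fixed shrinkage intensity restores it. By Theorem \ref{Thm3}, an exact test exists whose loss is smaller than $n^2$ by a factor of at least order $n^{3/2}$.

\section{Discussion}\label{Disc}

First, the critical case $r=1$ is not settled. Since $\mathcal I_n$ increases with the interval and $\mu(r)\to0$ as $r\uparrow1$, Theorems \ref{Thm2} and \ref{Thm3} show that $\mathcal D_n/(\log p)^2\to\infty$ and $\mathcal D_n=O(\sqrt n)$ there. We conjecture that the order is $(\log p)^3$. We have also not shown that $\mathcal D_n/\sqrt n$ converges when $r>1$.

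Second, the optimal test averages spherical integrals over a large net of spectra. We make no claim that it can be computed efficiently.

Finally, deficiency measures performance over all alternatives, most of which are far from the null. A bound of order $(\log p)^2$ says nothing about power at a fixed level against contiguous alternatives, for which the envelopes of \citet{Onatski2013,Onatski2014} are the relevant benchmark. Normality is used in every proof.

\appendix

\section{Proof of the main theorems}\label{Pf}

\subsection{Proof of Theorem \ref{Thm1}}

Constants in this subsection depend only on $\theta,r_0,C_0,L$. On $\partial D$ we have $|\zeta-t_j|\ge(1-r_0)R$, so (\ref{regular}) gives
\begin{equation}\label{width}
\sqrt n\,|J|/\min J\le C\sqrt N .
\end{equation}
Let $Z=\log(dP_t/dP_{t'})$. The function $x(\log x)_+^2$ is convex. By data processing, $\E_tZ_+^2$ is therefore at most the second moment of the log-likelihood ratio between the Gaussian vectors $(\sqrt{t_j}z_j)_j$ and $(\sqrt{t_j'}z_j)_j$. That ratio has mean and variance at most $CnN(|J|/\min J)^2$. Hence
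\begin{equation}\label{crude}
\E_tZ_+^2\le CN^4 .
\end{equation}
This proves the theorem for bounded $N$, so we may take $N$ large. We first change only part of the spectrum.

\begin{lemma}\label{move}
Assume Condition A. Let $s\in J^N$ be $\theta$-regular, and let $u,u'\in J^{N'}$ with $1\le N'\le N$ and $\|\Lambda_u-\Lambda_{u'}\|\le L$. For $N\ge N_0$ and every event $B$,
\[
P_{(s,u')}(B)\le C\,P_{(s,u)}(B)^{1/2}+e^{-c\log^2N}.
\]
\end{lemma}

\begin{proof}
We move $u'$ to $u$ along a path, and at each point we correct the law by a polynomial in the columns of $s$ so that it hardly changes.

\emph{Step 1: the path.} For $h=0,\dots,N'$, let $u^{(h)}\in J^{N'}$ be the sorted vector whose counting function is
\[
\big\lfloor(1-h/N')\nu_{u'}+(h/N')\nu_u\big\rfloor .
\]
Consecutive counting functions differ by at most $1$. Join consecutive vectors by segments, which gives a path $u(\tau)$, $0\le\tau\le1$, from $u'$ to $u$. On a segment, the counting function lies between those of the two endpoints. It is therefore within $2$ of a convex combination of $\nu_{u'}$ and $\nu_u$. With $\rho_\tau=\Lambda_{u(\tau)}-\Lambda_{u'}$, we obtain
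\begin{equation}\label{path}
\rho_0=0,\qquad\|\rho_\tau\|\le L+C,\qquad\int_0^1\sum_j|\dot u_j|\,d\tau\le N'|J| .
\end{equation}
Put $G_\tau(w)=\sum_j\dot u_j/(w-u_j(\tau))$. Then $\dot\rho_\tau=-G_\tau$. The Laplace transform $\mathcal L_\tau$ of $P_{(s,u(\tau))}$ is a product of factors $\det(\Id_n-t_j\bw^{-1})^{-1/2}$, so
\[
\dot{\mathcal L}_\tau=\tfrac12\Tr G_\tau(\bw)\,\mathcal L_\tau .
\]

\emph{Step 2: Newton expansions.} Let $K=\lceil\log^2N\rceil$. The letter $l$ will index columns of $s$, and $j$ will index columns of $u$. For a sequence $\ell=(l_1,\dots,l_K)$ of distinct indices, and $f$ holomorphic off $J$ and vanishing at infinity, define
\[
f^\ell(w)=\sum_{k=1}^Kc_k(f;\ell)\prod_{i\le k}\varphi_{l_i}(w),\qquad
c_k(f;\ell)=\frac1{2\pi{\rm i}}\oint_{\partial D}\frac{f(\zeta)}{s_{l_k}}\prod_{i<k}\frac{\zeta-s_{l_i}}{s_{l_i}}\,d\zeta .
\]
For $f(w)=1/(w-x)$ with $x\in J$, the sum telescopes, and
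\[
f(w)-f^\ell(w)=\frac1{w-x}\prod_{l\in\ell}\frac{x-s_l}{w-s_l}.
\]
This is an identity of rational functions, so it also holds at $\bw$. By linearity,
\begin{equation}\label{rem}
G_\tau=\sum_j\frac{\dot u_j}{u_j}\varphi_j,\qquad
G_\tau-G_\tau^\ell=\sum_j\frac{\dot u_j}{u_j}\varphi_j\prod_{l\in\ell}\frac{u_j-s_l}{s_l}\varphi_l .
\end{equation}

\emph{Step 3: norms.} Let $\ell_0,\dots,\ell_K$ be uniformly random disjoint sequences of this kind, and let $\E_\ell$ average over them. For $0\le q\le K$, put
\[
T_q=\prod_{i=1}^q\tfrac12\Tr\rho_\tau^{\ell_i}(\bw).
\]
We claim that $\E_\ell T_q$ is the symbol of a polynomial with $L^2$ norm at most $2\sqrt{q!}\,C_1^q$.

Expand the product and fix the orders $k_1,\dots,k_q$, with sum $d$. The $d$ indices that occur are uniform among the $(N)_d$ tuples of distinct indices. By (\ref{symbol}), this term is the symbol of a sum of products of $q$ cycles, as in Lemma \ref{cycle} with $M=\Id_n$. Its coefficients are $a=(N)_d^{-1}\prod_i\tfrac12c_{k_i}(\rho_\tau;\ell_i)$. For $\zeta\in\partial D$, (\ref{regular}) gives
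\[
\sum_l\frac{|\zeta-s_l|^2}{s_l^2}\le\frac{\theta^2N^2}n,\qquad
\sum_l\frac{R^2}{s_l^2}\le\frac{\theta^2N^2}{(1-r_0)^2n}.
\]
Apply Minkowski's inequality to the contour integrals and then drop the distinctness restriction. This yields
\[
\Big(\sum|a|^2\Big)^{1/2}\le\frac{N^d}{(N)_d}\,n^{-d/2}\prod_{i=1}^q\frac{\|\rho_\tau\|\,\theta^{k_i}}{2(1-r_0)} .
\]
All degrees in this proof are at most $(K+1)^2$, which is $o(\sqrt N)$ and $o(\sqrt n)$. So $N^d/(N)_d$ and $\prod_{i<d}(1+2i/n)$ tend to $1$ uniformly. Lemma \ref{cycle} bounds the norm of the term by
\[
2\sqrt{q!}\,\prod_{i=1}^qC\sqrt{k_i}\,\theta^{k_i}.
\]
Summing over the $k_i$ proves the claim.

The same calculation applies when one more cycle, passing through a fixed column $j$, is included. Thus
\[
\E_\ell\Big[T_q\,\Tr\Big\{\varphi_j\prod_{l\in\ell_0}\frac{u_j-s_l}{s_l}\varphi_l\Big\}\Big]
\qquad\text{and}\qquad
\E_\ell[T_q\,\Tr\varphi_j]
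\]
are symbols of polynomials with norms at most
\begin{equation}\label{extra}
C\sqrt{nK}\,\theta^K\sqrt{(q+1)!}\,C_1^q
\qquad\text{and}\qquad
C\sqrt n\,\sqrt{(q+1)!}\,C_1^q,
\end{equation}
respectively. For the first bound we used (\ref{regular}) at $\zeta=u_j$.

\emph{Step 4: the corrected law.} Let $F_\tau$ be the polynomial with symbol $\sum_{q\le K}\E_\ell T_q/q!$. By Step 3, $\|F_\tau\|_2\le C$. Define the signed measure
\[
m_\tau(B)=\E\{F_\tau\,1(W_{(s,u(\tau))}\in B)\}.
\]
Then $m_0=P_{(s,u')}$. The sequences $\ell_i$ are exchangeable and $\dot\rho_\tau=-G_\tau$. Hence the $\tau$-derivative of the Laplace transform of $m_\tau$ is $\mathcal L_\tau$ times
\[
\sum_{q<K}\frac1{2\,q!}\E_\ell\big[T_q\,\Tr(G_\tau-G_\tau^{\ell_0})\big]+\frac1{2\,K!}\E_\ell\big[T_K\,\Tr G_\tau\big].
\]
By (\ref{rem}) and (\ref{extra}), this is the symbol of a polynomial $H_\tau$ with
\[
\|H_\tau\|_2\le C\sqrt{nK}\Big(\theta^K+\frac{C_1^K}{\sqrt{K!}}\Big)\sum_j\frac{|\dot u_j|}{u_j}.
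\]
Uniqueness of Laplace transforms gives
\[
m_1(B)-m_0(B)=\int_0^1\E\{H_\tau\,1(W_{(s,u(\tau))}\in B)\}\,d\tau .
\]
By (\ref{width}) and (\ref{path}), this is at most $e^{-c\log^2N}$ in absolute value. Finally, $m_1(B)\le\|F_1\|_2P_{(s,u)}(B)^{1/2}$ by the Cauchy--Schwarz inequality.
\end{proof}

We return to the theorem. Choose an integer $m\ge3$ with $\theta^2m/(m-1)<1$. Sort $t$ and $t'$, and split each into $m$ groups according to the index modulo $m$. The counting function of a group of $t$ is within $1$ of $\nu_t/m$, and likewise for $t'$. So corresponding groups $u,u'$ satisfy $\|\Lambda_u-\Lambda_{u'}\|\le L+C$.

Replace the groups of $t$ by those of $t'$, one at a time. At each step let $s$ consist of the other $m-1$ groups, so that $s$ has $N(1-1/m)+O(1)$ entries. For $\zeta\in\partial D$, the function $x\mapsto|\zeta/x-1|^2$ is convex in $1/x$, and its maximum on $J$ is at most $C$ times its minimum. Summation by parts then shows that its sum over a group is $(1+O(1/N))/m$ times its sum over the whole vector. Hence $s$ satisfies (\ref{regular}) on $\partial D$, and by convexity on $D$, with a fixed $\theta'<1$.

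Applying Lemma \ref{move} $m$ times gives
\[
P_t(B)\le C\,P_{t'}(B)^{2^{-m}}+e^{-c\log^2N}
\]
for large $N$. Markov's inequality gives $P_{t'}(Z>y)\le e^{-y}$. Therefore, using (\ref{crude}),
\[
\KL(P_t\|P_{t'})\le\int_0^{N^5}\big(Ce^{-2^{-m}y}+e^{-c\log^2N}\big)\,dy+\frac{\E_tZ_+^2}{N^5}\le C. \qed
\]

\subsection{Proof of Theorem \ref{Thm2}: upper bounds}

\begin{lemma}\label{cover}
Assume Condition A, and suppose that the endpoints of $J$ are at pseudo-hyperbolic distance at most $r_1<1$ in $D$. Let $0<\mu_0<\mu(r_1)$. For $N\ge3$ there is a finite mixture $Q$ of laws $P_t$, $t\in J^N$, such that every $\theta$-regular $t$ satisfies
\[
\KL(P_t\|Q)\le\frac{\log^2N}{2\mu_0}+C\log N\,\log\log N .
\]
Here $C$ depends only on $\theta,r_0,C_0,r_1,\mu_0$.
\end{lemma}

\begin{proof}
Normalize $D$ to be the unit disc. A real automorphism of the disc maps $J$ into $[0,r_1]$. Pull back the points in Proposition \ref{Cap}(b) and repeat them periodically, to obtain a real sequence $a_1,a_2,\ldots$. The Takenaka--Malmquist functions
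\[
\psi_k(y)=\frac{\sqrt{1-a_k^2}}{1-a_ky}\prod_{i<k}\frac{y-a_i}{1-a_iy},\qquad k\ge1,
\]
form an orthonormal basis of the Hardy space $H^2$ \citep{Walsh1969}. On $J$ they are real and satisfy $|\psi_k|\le Ce^{-k\mu_0}$. For $x\in J$ and $|y|=1$, expansion of the reproducing kernel gives
\[
\frac1{y-x}=\bar y\sum_k\psi_k(x)\psi_k(\bar y).
\]
Hence
\[
\|\Lambda_t-\Lambda_{t'}\|^2=\sum_k\{\xi_k(t)-\xi_k(t')\}^2,\qquad
\xi_k(t)=\int_J\nu_t\psi_k\,dx,\qquad|\xi_k(t)|\le CNe^{-k\mu_0}.
\]
Let $k_*=\lceil\mu_0^{-1}\log N\rceil$. Partition the $\theta$-regular vectors by rounding $\xi_1,\dots,\xi_{k_*}$ to multiples of $1/k_*$. Within a class, $\|\Lambda_t-\Lambda_{t'}\|\le C$. The logarithm of the number of classes is at most
\[
\sum_{k\le k_*}\log\big(Ck_*Ne^{-k\mu_0}+2\big)\le\frac{\log^2N}{2\mu_0}+C\log N\,\log\log N .
\]
Let $Q$ be the uniform mixture over one representative of each class, and apply Theorem \ref{Thm1}.
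\end{proof}

\noindent{\bf The case $r<1$.} Take $\gamma'<\gamma$ such that $r_1=(\beta-\alpha)/(\alpha\sqrt{\gamma'})<1$. For a probability measure $H$ on $J=[\alpha,\beta]$, define
\[
D_H=\Big\{\zeta:\int|\zeta/s-1|^2\,dH(s)\le\gamma'\Big\},\qquad
\omega_H(x,y)=\gamma'-\int(x/s-1)(y/s-1)\,dH(s).
\]
The set $D_H$ is a disc with real center that contains $J$ in its interior. If its center is $c_D$ and its radius is $R$, then $\omega_H(x,y)$ is a positive multiple of $R^2-(x-c_D)(y-c_D)$. So the pseudo-hyperbolic distance $\delta_H$ between $\alpha$ and $\beta$ in $D_H$ satisfies
\[
1-\delta_H^2=\frac{\omega_H(\alpha,\alpha)\,\omega_H(\beta,\beta)}{\omega_H(\alpha,\beta)^2}.
\]

We claim that $\delta_H\le r_1$. If $H$ is the point mass at $s$, then
\[
\artanh\,\delta_H=\artanh\frac{\beta/s-1}{\sqrt{\gamma'}}+\artanh\frac{1-\alpha/s}{\sqrt{\gamma'}} .
\]
This is convex in $1/s$, and is at most $\artanh\,r_1$ at $s=\alpha$ and at $s=\beta$. Thus point masses satisfy
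\[
\sqrt{1-r_1^2}\;\omega_H(\alpha,\beta)\le\{\omega_H(\alpha,\alpha)\,\omega_H(\beta,\beta)\}^{1/2}.
\]
Since $\omega_H$ is linear in $H$, the Cauchy--Schwarz inequality extends this to all $H$. The claim follows.

The disc $D_H$ depends on $H$ only through $\int s^{-1}dH$ and $\int s^{-2}dH$. Divide the range of this pair into finitely many small cells, independently of $n$, and choose one $H$ for each cell. If the cells are small enough, there is $\theta<1$ such that, for large $n$, every $t\in J^p$ is $\theta$-regular for the disc chosen for the cell of its empirical distribution. Apply Lemma \ref{cover} with $N=p$ to each disc and average the mixtures. This gives
\[
\limsup_{n\to\infty}\frac{\mathcal I_n}{\log^2p}\le\frac1{2\mu_0}\qquad\text{for every }\mu_0<\mu(r_1).
\]
Now let $\gamma'\uparrow\gamma$.

\medskip\noindent{\bf The bound $C\sqrt n$.} Let $A=9/\alpha^2$. Given $t$, write $N_J$ for the number of its entries in an interval $J$. Starting from $[\alpha,\beta]$, bisect an interval $J$ whenever
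\[
|J|>n^{-1/2}\qquad\text{and}\qquad N_J<An|J|^2 .
\]
An entry at a midpoint is assigned to the left half. This produces a binary tree with $O(\sqrt n)$ nodes. Every leaf other than the root satisfies $|J|>n^{-1/2}/2$ and $N_J<4An|J|^2$, because its parent was bisected. Hence $\log^2(N_J+2)\le C\sqrt n\,|J|$ for such a leaf, and in all cases
\begin{equation}\label{leaves}
\sum_{\text{leaves}}\log^2(N_J+2)\le C\sqrt n .
\end{equation}

For each leaf $J$ we construct a finite mixture $Q_J$, depending only on $J$ and $N_J$, such that the entries $t_J$ in that leaf satisfy
\[
\KL(P_{t_J}\|Q_J)\le C\log^2(N_J+2).
\]
If $N_J\le4A+3$, the stopping rule gives $n|J|^2\le C$. Any one law $P_{t'}$ with $t'\in J^{N_J}$ then works, since the divergence of the Gaussian vectors is at most $CnN_J|J|^2$. An empty leaf has the point mass at zero as its law.

Otherwise $N_J\ge An|J|^2$. Let $D$ be centered at the midpoint of $J$, with radius $|J|$. Every vector in $J^{N_J}$ is then $\frac12$-regular, and Lemma \ref{cover} applies with $r_0=1/2$ and $r_1=4/5$.

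Give each possible tree, with its leaf counts, the weight $2^{-\#\text{nodes}}\prod_{\text{leaves}}(N_J+2)^{-2}$. These weights sum to at most one. Normalize them, and let $Q$ be the corresponding mixture of the convolutions of the $Q_J$. Data processing and (\ref{leaves}) give
\[
\KL(P_t\|Q)\le\#\text{nodes}\cdot\log2+\sum_{\text{leaves}}\big\{2\log(N_J+2)+\KL(P_{t_J}\|Q_J)\big\}\le C\sqrt n . \qed
\]

\subsection{Proof of Theorem \ref{Thm2}: lower bound for $r<1$}\label{PfLow1}

The quantity $\mathcal I_n$ is unchanged by scaling, so let $\alpha=1$. Fix $\sqrt\gamma<R_1<R$ and $0<r_2<(\beta-1)/R$. Put
\[
\mu_2=\mu(r_2),\qquad K=\lfloor\mu_2^{-1}\log p\rfloor,\qquad m=\lfloor p/K^2\rfloor .
\]

\emph{A family of spectra.} Take $y_1<\dots<y_K$ in $[0,r_2]$ from Proposition \ref{Cap}(a), and put $x_i=y_i+i/K^2$. This shift does not decrease any of the distances $\delta(y_i,y_j)$. By Cauchy's determinant formula, the matrix $\Gamma=\{1/(1-x_ix_j)\}$ satisfies
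\[
\det\Gamma=\prod_{i<j}\delta(x_i,x_j)^2\prod_i(1-x_i^2)^{-1}\ge e^{-K^2\mu_2}.
\]
For $v\in[-K^{-4},K^{-4}]^K$, let $\Psi_v(y)=\sum_iv_i/(y-x_i)$. On each circle $|y-x_i|=1/(2K^2)$ we have $|\Psi_v|\le2/K$. By Rouch\'e's theorem, the polynomial $(1+\Psi_v(y))\prod_i(y-x_i)$ has exactly one root $x_i(v)$ inside each circle. That root is real, by symmetry.

Let $t(v)$ contain each number $1+Rx_i(v)$ with multiplicity $m$, and let its other entries be $1$. For large $n$ we have $t(v)\in[1,\beta]^p$. At most a fraction $1/K$ of the entries differ from $1$.

Put $f_k(x)=\{(x-1)/R\}^k$ and $M_k(v)=\sum_jf_k(t_j(v))$. On $|y|=1$,
\[
m\{\log(1+\Psi_v)-\log(1+\Psi_{v'})\}=-\sum_{k\ge1}\frac{M_k(v)-M_k(v')}{k}\,y^{-k}.
\]
Since $\Psi_v=o(1)$ on this circle, Parseval's identity gives
\begin{equation}\label{sep}
\sum_{k\ge1}\Big\{\frac{M_k(v)-M_k(v')}k\Big\}^2\ge\frac{m^2}4(v-v')^\top\Gamma(v-v').
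\end{equation}
Let $V$ be a maximal subset of the cube whose points are more than $K$ apart in the norm $m(v^\top\Gamma v)^{1/2}$. The balls of radius $K$ about these points cover the cube. Comparing volumes,
\begin{equation}\label{count}
\log|V|\ge\log\frac{(2mK^{-4})^K\sqrt{\det\Gamma}}{(2K)^K}\ge(1-o(1))\frac{\log^2p}{2\mu_2}.
\end{equation}

\emph{Estimating the moments.} The statistic
\[
(n)_h^{-1}\sum_{i_1,\dots,i_h\text{ distinct}}\Tr\big(X_{i_1}X_{i_1}^\top\cdots X_{i_h}X_{i_h}^\top\big)
\]
is a function of $W$ and is unbiased for $\Tr\Sigma^h$. Linear combinations, together with the known value $\Tr\Sigma^0=p$, give unbiased estimators $\widehat M_k$ of $M_k$ for $k\le K^2$.

We may take $\Sigma$ diagonal. Write $X_iX_i^\top=\Sigma+\Sigma^{1/2}\widetilde A_i\Sigma^{1/2}$, where the $\widetilde A_i$ are the $p\times p$ analogues of the $A_j$. Expansion of $\log\det(w-\Sigma-E)$ gives the polynomial identity
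\[
\Tr f_k(\Sigma+E)=\Tr f_k(\Sigma)+\sum_{h=1}^k\frac1{2\pi{\rm i}h}\oint_{|w-1|=R_1}f_k'(w)\,\Tr\{(w-\Sigma)^{-1}E\}^h\,dw .
\]
The average of a multilinear form over distinct indices depends only on the restriction of the form to the diagonal. Hence, with $M(w)=\Sigma(w-\Sigma)^{-1}$,
\[
\widehat M_k-M_k=\sum_{h=1}^k\frac1{2\pi{\rm i}h}\oint_{|w-1|=R_1}\frac{f_k'(w)}{(n)_h}\sum_{\text{distinct}}\Tr\{M(w)\widetilde A_{i_1}\cdots M(w)\widetilde A_{i_h}\}\,dw .
\]
On the contour, $\|M(w)\|_{\rm op}\le C$ and
\[
n^{-1}\|M(w)\|_F^2\le\frac pn\Big(\frac1{R_1^2}+\frac CK\Big)\le\theta^2
\]
for a fixed $\theta<1$ and all large $n$. By Lemma \ref{cycle}, the average over distinct indices has $L^2$ norm at most $C\sqrt h\,\theta^h$. Therefore $\|\widehat M_k-M_k\|_2\le Ck(R_1/R)^k$, and
\[
\E\sum_{k\le K^2}\frac{(\widehat M_k-M_k)^2}{k^2}\le C .
\]
The terms with $k>K^2$ contribute $o(1)$ to (\ref{sep}), since $|M_k|\le pr^k$. So the minimum distance rule identifies $v\in V$ with error probability $O(K^{-2})$.

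By Fano's inequality, the mutual information under the uniform prior on $V$ is at least $(1-o(1))\log|V|$. The same is then true of $\mathcal I_n$. Let $R\downarrow\sqrt\gamma$ and $r_2\uparrow r$ in (\ref{count}). This proves the lower bound in (i). Letting $R$ and $r_2$ converge slowly with $n$ gives the first assertion of Corollary \ref{Cor1}. \qed

\subsection{Proof of Theorem \ref{Thm2}: lower bound for $r>1$}

Again let $\alpha=1$. Fix an interval $[c_-,c_+]\subset(1/\beta,\,1/(1+\sqrt\gamma))$. For a constant $L\ge1$ to be chosen, put
\[
\eta=L/\sqrt n,\qquad m=\lfloor(c_+-c_-)/\eta\rfloor,\qquad c_j=c_-+j\eta .
\]
Let $\epsilon_1,\dots,\epsilon_m$ be independent uniform signs. Define $1/t_j=c_j+\epsilon_j\eta/4$ for $j\le m$, and $t_j=1$ for $j>m$. Then $t\in[1,\beta]^p$ for large $n$.

We show that, for each $i\in[m/3,2m/3]$, there is a nonrandom $x_i$ such that
\begin{equation}\label{sign}
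\Prob\big\{{\rm sign}\det(x_i-W/n)=(-1)^{i-1}\epsilon_i\big\}\ge0.9
\end{equation}
for all large $n$. Up to a positive factor, this is the determinant of $\widehat\Sigma$ in (\ref{rlrt}) at a negative intensity. Given (\ref{sign}), independence of the signs and Fano's inequality yield
\[
\mathcal I_n\ge I(\epsilon;W)\ge\sum_iI(\epsilon_i;W)\ge cm,
\]
as required.

\emph{Choice of $x_i$.} Let $W_0=n^{-1}\sum_{j>m}z_jz_j^\top$, and fix $b'\in(b,g^{-1}(c_+))$, with $b$ and $g$ as in Proposition \ref{MP}. For $x>b'$ put $h_x(y)=1/(x-\min(y,b'))$. The function $x\mapsto\E\,n^{-1}\Tr h_x(W_0)$ is continuous and decreasing, and it converges to $g(x)$. So it equals $c_i$ at a point $x_i$, and all these points lie in a fixed compact subset of $(b',\infty)$.

The Gaussian Poincar\'e inequality gives ${\rm Var}\{n^{-1}\Tr h_{x_i}(W_0)\}=O(n^{-2})$. Hence, with probability tending to one uniformly in $i$, the matrix $G_0=(x_i-W_0)^{-1}$ satisfies
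\[
0\prec G_0\preceq C\,\Id_n,\qquad|n^{-1}\Tr G_0-c_i|\le n^{-1/2}.
\]
Condition on such a $W_0$ and on the signs. In what follows, constants do not depend on $L$.

\emph{Adding the spikes.} Give spike $j$ the label $k=|j-i|+1$, and put $e_j=1/t_j-c_i$. Then $|e_j|\ge k\eta/4$ and $k\le m\le C\sqrt n$, and each label occurs at most twice. Add the terms $t_jz_jz_j^\top/n$ to $W_0$ in order of decreasing label.

Let $G=G_0+\Delta$ be the resolvent at $x_i$ just before spike $j$ is added, and let $z=z_j$. Adding the spike multiplies the determinant by $t_jd_j$ and changes $G$ to $G+Gzz^\top G/(nd_j)$, where
\[
d_j=1/t_j-z^\top Gz/n .
\]
We prove by induction that, outside an event of small probability, the step with label $k$ starts with
\begin{equation}\label{ind}
\|\Delta\|_F^2\le n/k,\qquad|\Tr\Delta|\le\sqrt n .
\end{equation}

Assume (\ref{ind}). Since $\Delta$ has rank at most $m$, its nuclear norm is at most $\sqrt{mn/k}\le Cn/k$. Expanding $G=G_0+\Delta$, we obtain
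\begin{gather*}
\|G\|_F\le C\sqrt n,\qquad\|G^2\|_F+|\Tr G^2-\Tr G_0^2|\le Cn/k,\\
\|G\Delta G\|_F+|\Tr\,G\Delta G|\le C(n/k)^{3/2}.
\end{gather*}
The vector $z$ is independent of $G$, and $\E(z^\top Mz-\Tr M)^4\le60\|M\|_F^4$ for every fixed symmetric $M$. So, except with conditional probability $180\kappa^{-4}k^{-4/3}$,
\[
|z^\top Mz-\Tr M|\le\kappa k^{1/3}\|M\|_F\qquad\text{for }M=G,\ G^2,\ G\Delta G .
\]
Fix $\kappa$ so that these probabilities add up to at most $1/20$ over all steps. Outside the exceptional event,
\[
|d_j-e_j|\le\frac{Ck^{1/3}}{\sqrt n}\le\frac{C|e_j|}{Lk^{2/3}},\qquad
\frac{z^\top G^2z}n=\frac{\Tr G_0^2}n+O(k^{-2/3}).
\]
For large $L$, it follows that $d_j$ has the sign of $e_j$ and that $|d_j|\ge|e_j|/2$. The increment of $\Tr\Delta$ is
\[
\frac{z^\top G^2z}{nd_j}=\frac{\Tr G_0^2}{n\,e_j}+O\Big(\frac{\sqrt n}{Lk^{5/3}}\Big).
\]
The increment of $\|\Delta\|_F^2$ is
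\[
\frac{2z^\top G\Delta Gz}{nd_j}+\Big(\frac{z^\top G^2z}{nd_j}\Big)^2\le\frac{Cn}{Lk^{13/6}}+\frac{Cn}{L^2k^2}\le\frac{Cn}{Lk^2}.
\]

Every partial sum of the $1/e_j$, taken in our order, is $O(1/\eta)$. Indeed, the terms $j=i\pm h$ add up to $O(\eta^{-1}h^{-2})$. The terms with no partner in $\{1,\dots,m\}$ are each $O(1/(m\eta))$, because $i$ lies in the middle third. At most one further term, of size $O(1/\eta)$, is unpaired.

Summing the increments over the completed steps gives $|\Tr\Delta|\le C\sqrt n/L$ and $\|\Delta\|_F^2\le Cn/(Lk)$. For a large fixed $L$, this is (\ref{ind}) for the next step, whose label is at most $k$.

Thus, with conditional probability at least $0.95$, every $d_j$ has the sign of $e_j$. The product of these signs is $(-1)^{i-1}\epsilon_i$, and $\det(x_i-W_0)>0$. This proves (\ref{sign}). \qed

\subsection{Proof of Theorem \ref{Thm3}}

Let $\Sigma$ have spectrum $t\in[\alpha,\beta]^p$, and let $\bar\Prob_t$ be the average of $\Prob_{U\Sigma U^\top}$ over a Haar distributed $U$. Its density with respect to $\Prob_{\Id}$ is invariant under ${\bf X}\mapsto{\bf X}U$, so it is a function of $W$. Hence
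\[
K_t:=\KL(\bar\Prob_t\|\Prob_{\Id})=\KL(P_t\|P_{\bf 1})\le Cn^2 .
\]

Let $Q$ be a law for $W$. Discarding its part singular to $P_{\bf 1}$ and renormalizing does not increase any $\KL(P_t\|Q)$, so assume that $Q\ll P_{\bf 1}$. By Markov's inequality, $\Pi_Q=\min\{1,(dQ/dP_{\bf 1})(W)^{-1}\}$ is a $p$-value. Its score satisfies
\begin{equation}\label{ach}
e(\Pi_Q,\Sigma)\ge K_t-\KL(P_t\|Q).
\end{equation}

Conversely, let $\Pi$ be any $p$-value. Put $Y=-\log\Pi$ and $E=2e^Y/(2+Y)^2$. Then $E$ increases with $Y$, and under the null $Y$ is stochastically at most a standard exponential variable. So $\E_{\Id}E\le1$. Let $\widetilde Q$ be the law of ${\bf X}$ whose density with respect to $\Prob_{\Id}$ is proportional to $E$, and let $Q$ be the law of $W$ under $\widetilde Q$. Then
\[
\bar\E_t\log E\le K_t-\KL(\bar\Prob_t\|\widetilde Q)\le K_t-\KL(P_t\|Q).
\]
Since $\log E\ge Y/2-C$, we get $\bar\E_tY\le Cn^2$. Jensen's inequality for $\log(2+Y)$ then gives
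\begin{equation}\label{conv}
\inf_Ue(\Pi,U\Sigma U^\top)\le\bar\E_tY\le K_t-\KL(P_t\|Q)+4\log n+C .
\end{equation}
Combining (\ref{conv}) with (\ref{ach}) for $Q=P_t$, we obtain
\begin{equation}\label{estar}
K_t\le e^*(\Sigma)\le K_t+4\log n+C .
\end{equation}
Now (\ref{ach})--(\ref{estar}) give $|\mathcal D_n-\mathcal I_n|\le4\log n+C$, and Theorem \ref{Thm2} applies.

For the last assertion, enumerate the compact intervals in $(0,\infty)$ with rational endpoints. For the $i$th interval, choose a finite mixture $Q_{n,i}$ that comes within $1$ of the infimum in (\ref{radius}) taken over finite mixtures. Put $Q_n=\sum_i2^{-i}Q_{n,i}$. Then
\[
\KL(P_t\|Q_n)\le\KL(P_t\|Q_{n,i})+i\log2\qquad\text{for all }i .
\]
Approximate $[\alpha,\beta]$ from outside by rational intervals and use the continuity of $\mu$. This shows that $\Pi_{Q_n}$ has the stated property. \qed

\subsection{Proof of Theorem \ref{Thm4}}

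Let $m=\min(n,p)$. Under $\Sigma=\sigma\Id_p$, the nonzero eigenvalues of ${\bf S}_n$ have a law $\mathsf P_\sigma$ with density proportional to $e^{-\mathcal E}$, where
\[
\mathcal E(l)=\frac n{2\sigma}\sum_il_i-\frac{|n-p|-1}2\sum_i\log l_i-\sum_{i<j}\log|l_i-l_j| .
\]
Let $F$ be the limit of their empirical distribution. Up to a constant, the test statistic is $T=\sum_if(l_i)$ with $f(x)=\lambda x-\log(\lambda x+1-\lambda)$. Since $f'$ is not constant on the support of $F$, there is a smooth $h$ with compact support in $(0,\infty)$ such that
\[
(1-1/\sigma)\int h\,dF<0<\int f'h\,dF .
\]
For small $|\varepsilon|$, let $\mathsf Q$ be the image of $\mathsf P_\sigma$ under $l_i\mapsto l_i+\varepsilon h(l_i)$. Then
\[
\KL(\mathsf Q\|\mathsf P_\sigma)=\E_\sigma\Big[\mathcal E(l+\varepsilon h(l))-\mathcal E(l)-\sum_i\log\{1+\varepsilon h'(l_i)\}\Big].
\]
This function of $\varepsilon$ is nonnegative and vanishes at zero. Its second derivative is $O(n^2)$, because $h(x)/x$ and the difference quotients of $h$ are bounded. Hence it is at most $C\varepsilon^2n^2$.

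Moreover, $\log(d\mathsf P_\sigma/d\mathsf P_1)$ equals $\frac n2(1-1/\sigma)\sum_il_i$ plus a constant. Put $K_\sigma=\KL(\mathsf P_\sigma\|\mathsf P_1)$. For a small fixed $\varepsilon>0$ and all large $n$,
\[
\KL(\mathsf Q\|\mathsf P_1)\le K_\sigma+\frac{n\varepsilon}2(1-1/\sigma)\,\E_\sigma\sum_ih(l_i)+C\varepsilon^2n^2\le K_\sigma-2cn^2 .
\]
By Proposition \ref{MP}, $T/m$ converges in probability under both $\mathsf P_\sigma$ and $\mathsf Q$. For small $\varepsilon$, the limit under $\mathsf Q$ is strictly larger. Take $\tau$ between the two limits. Data processing gives
\[
-\log\mathsf P_1(T\ge m\tau)\le\frac{\KL(\mathsf Q\|\mathsf P_1)+\log2}{\mathsf Q(T\ge m\tau)}\le K_\sigma-cn^2
\]
for large $n$. Thus $Y=-\log\Pi_\lambda$ is at most $K_\sigma-cn^2$ with $\mathsf P_\sigma$-probability tending to one.

The likelihood ratio $d\mathsf P_\sigma/d\mathsf P_1$ has a null moment of some fixed order greater than one that is at most $e^{Cn^2}$. H\"older's inequality gives $\mathsf P_\sigma(Y>y)\le e^{Cn^2-c'y}$ for some $c'>0$. So $Y/n^2$ is uniformly integrable, and $\E_\sigma Y\le K_\sigma-cn^2+o(n^2)$. Finally, $e^*(\sigma\Id_p)\ge K_\sigma$ by (\ref{estar}). \qed

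\subsection{Technical lemma}

\begin{lemma}\label{cycle}
Let $A_1,A_2,\ldots$ be independent copies of $zz^\top-\Id$, where $z$ is a standard Gaussian vector of any dimension, and let $M$ be a complex diagonal matrix of the same size. Fix $k_1,\dots,k_q\ge1$ with sum $d$. For a tuple $l=(l_1,\dots,l_d)$ of distinct indices, cut $l$ into consecutive blocks of lengths $k_1,\dots,k_q$, and put
\[
Y_l=\prod_{\text{\rm blocks}}\Tr\Big(\prod_{j\in\text{\rm block}}MA_j\Big).
\]
Then, for all finitely supported coefficients $a$,
\[
\E\Big|\sum_la(l)Y_l\Big|^2\le q!\prod_{i=1}^q(2k_i)\ \prod_{i=0}^{d-1}\big(\|M\|_F^2+2i\|M\|_{\rm op}^2\big)\ \sum_l|a(l)|^2 .
\]
\end{lemma}

\begin{proof}
Since $\E A_j=0$, we have $\E Y_l\overline{Y_{l'}}=0$ unless $l'$ is obtained from $l$ by a permutation $\pi$. In that case the expectation is a number $w(\pi)$ that does not depend on $l$.

Give each of the $d$ matrices in $Y_l$ two half-edges, one for its row index and one for its column index. The traces join these $2d$ half-edges by a perfect matching $\mathcal M$. For a single matrix $A$,
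\[
\E A_{ab}A_{a'b'}=1(a=a',\,b=b')+1(a=b',\,b=a').
\]
So $w(\pi)$ is a sum over $2^d$ choices of orientation. Each choice, together with $\pi$, transports the matching of $Y_{l'}$ to a matching $\mathcal M'$ of the half-edges of $Y_l$. A loop of $\mathcal M\cup\mathcal M'$ with $2h$ edges contributes the factor
\[
\Tr|M|^{2h}\le\|M\|_F^2\,\|M\|_{\rm op}^{2h-2}.
\]
In particular $w(\pi)\ge0$. By the Cauchy--Schwarz inequality, the left side of the lemma is at most $\sum_\pi w(\pi)\sum_l|a(l)|^2$.

Each matching $\mathcal M'$ arises from at most $q!\prod_i(2k_i)$ choices of permutation and orientations. This is because a symmetry of $\mathcal M$ permutes cycles of equal length and rotates or reflects each cycle. Finally, if $\mathcal M\cup\mathcal M'$ has $c(\mathcal M')$ loops, then
\[
\sum_{\mathcal M'}x^{c(\mathcal M')}y^{d-c(\mathcal M')}=\prod_{i=0}^{d-1}(x+2iy),
\]
where the sum is over all perfect matchings. To see this, build $\mathcal M'$ one edge at a time. When $i+1$ open paths remain, a given end either closes its own path or joins one of the $2i$ ends of the others. Taking $x=\|M\|_F^2$ and $y=\|M\|_{\rm op}^2$ completes the proof.
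\end{proof}

\end{document}
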